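\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[hmargin=0.12\paperwidth,vmargin=0.16\paperwidth]{geometry}
\usepackage{hyperref}

\newcommand{\one}{\mathbf I}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eqd}{\stackrel{d}{=}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ai}{Ai}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bfseries\Large Peak amplification of lengths and areas\\ by isotropic Brownian motions over complex fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A trajectory which is stable in the May--Wigner sense may still amplify perturbations for a while. For the isotropic Brownian motion with complex elliptic noise and uniform relaxation, we find the exact law of the largest factor by which a length is ever stretched, and that of the largest factor by which an area is ever stretched, whenever these factors are finite. Although the model has unitary symmetry, the two laws are given by the smallest eigenvalue of a Jacobi orthogonal and of a Jacobi symplectic ensemble. In high dimension they become the GOE and GSE Tracy--Widom laws inside the stable phase, and hard-edge laws at the stability transition. The hard-edge laws also hold for critical products of Haar unitaries with a fixed well-conditioned matrix. As a further consequence, the maximum of the sum of the top two curves of the parabolic Airy line ensemble has, up to scale, the GSE Tracy--Widom distribution.
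\end{abstract}

\section{Introduction}

Random matrices have served as a null model for the stability of large systems since the work of May~\cite{May}. When the couplings change in time, May's single matrix is replaced by a long product~\cite{CN}, and in the white-noise limit by an isotropic Brownian motion~\cite{LeJan,Newman}. Ipsen and Schomerus~\cite{IS} proposed this limit as a model for the stability of trajectories. They obtained its phase diagram and, over complex fields, the joint density of the finite-time Lyapunov exponents. They also asked for a finer description of the transition, including critical exponents. The largest exponents at given times, and their limiting dynamics, have since been studied in detail~\cite{ABK,LWW,Ahn,Rahman,AM}.

A stable trajectory forgets a perturbation eventually, but it may first magnify it. The size of this excursion decides which perturbations stay within reach of the linear theory. It is a standard measure of fragility in ecology~\cite{NC} and hydrodynamics~\cite{TTRD}, and transient growth has been examined for May's static model in~\cite{Grela}. For isotropic Brownian motions, the time integral of the strain matrix is known to be an inverse Wishart matrix~\cite{RV}. Here we ask about the peak: \emph{by how much does the flow ever stretch a length, and by how much does it ever stretch an area?} The second question concerns the sum of the two largest exponents, and so measures whether two independent perturbations can be large together.

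Let us recall the model. The $N\times N$ evolution matrix solves the Stratonovich equation
\begin{equation}\label{model}
d\Pi_\mu(t)=-\mu\,\Pi_\mu(t)\,dt+\sigma\,dB(t)\circ\Pi_\mu(t),\qquad \Pi_\mu(0)=\one,
\end{equation}
where $\sigma>0$ and $B$ is a complex matrix Brownian motion with
\[
\E[dB_{ij}^*dB_{k\ell}]=\delta_{ik}\delta_{j\ell}\,dt,\qquad
\E[dB_{ij}dB_{k\ell}]=\tau\,\delta_{i\ell}\delta_{jk}\,dt,\qquad -1<\tau\le1.
\]
We write $e^{2\lambda_1(t)}\ge\dots\ge e^{2\lambda_N(t)}$ for the eigenvalues of the strain matrix $\Pi_\mu^\dagger(t)\Pi_\mu(t)$; note the decreasing order. The Lyapunov exponents are $\lim_{t\to\infty}\lambda_j(t)/t=-\kappa\alpha_j$, where
\begin{equation}\label{alpha}
\kappa=\frac{(1+\tau)\sigma^2}{2},\qquad a=\frac\mu\kappa-(N-1),\qquad \alpha_j=a+2(j-1).
\end{equation}
Thus $a$ measures the distance to the transition, and the stable phase is $a>0$. The peak amplifications of lengths and of areas are
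\begin{equation}
G_1=\sup_{t\ge0}\norm{\Pi_\mu(t)}=\sup_{t\ge0}e^{\lambda_1(t)},\qquad
G_2=\sup_{t\ge0}\norm{\wedge^2\Pi_\mu(t)}=\sup_{t\ge0}e^{\lambda_1(t)+\lambda_2(t)} .
\end{equation}
We assume $N\ge2$ whenever a second exponent is involved. The logarithmic volume of a fixed $k$-dimensional element carried by the flow is a Brownian motion with variance $\kappa kt$ and drift $-\kappa k(a+k-1)$. Hence $G_1$ is infinite unless $a>0$, and $G_2$ is infinite unless $a>-1$.

Our main result covers all the remaining values. Let $\mathrm J_\beta^n(p,q)$ be the Jacobi ensemble of $n$ points in $(0,1)$, with density proportional to
\[
\prod_{i=1}^nu_i^p(1-u_i)^q\prod_{1\le i<j\le n}\abs{u_j-u_i}^\beta .
\]
We prove that
\begin{align}
G_1^{-4}&\eqd\min\mathrm J_1^{N}\big(\tfrac a2-1,\,0\big)&&(a>0),\label{main1}\\
G_2^{-2}&\eqd\min\mathrm J_4^{\lfloor N/2\rfloor}(a,\,q)&&(a>-1),\label{main2}
\end{align}
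where $q=0$ for even $N$ and $q=2$ for odd $N$. A model with Dyson index $\beta=2$ therefore produces $\beta=1$ for lengths and $\beta=4$ for areas. The stability transition corresponds to the lowest Jacobi eigenvalues reaching the hard edge at the origin.

The two identities stand differently with respect to earlier work. It is well known that the maximum of the \emph{top} path in a non-intersecting ensemble leads to orthogonal symmetry. Johansson~\cite{Johansson} showed that the maximum of the Airy process minus a parabola has the GOE Tracy--Widom law (see also~\cite{CQR}), and Nguyen and Remenik~\cite{NR} found the Laguerre orthogonal ensemble for finitely many Brownian bridges. The closest work to ours is that of FitzGerald and Warren~\cite{FW}, who identified the supremum of the top eigenvalue of a Hermitian Brownian motion with arbitrary negative drifts as a last passage time. Related Fredholm determinants appear in~\cite{BZ1,LNR,Rahman}. We have not seen~\eqref{main1} stated, but it can be deduced from~\cite{FW} and the Baik--Rains formula~\cite{BR} by taking equally spaced drifts.

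These results say nothing about the supremum of a sum of two eigenvalues. To our knowledge, the identity~\eqref{main2} and its version for arbitrary drifts are new. They yield a symplectic counterpart of Johansson's formula: if $\mathcal A_1>\mathcal A_2>\cdots$ is the stationary Airy line ensemble, then
\begin{equation}\label{airy}
\Prob\Big(\sup_{y\in\R}\big[\mathcal A_1(y)+\mathcal A_2(y)-2y^2\big]\le2^{1/3}s\Big)=F_4(s),
\end{equation}
with the GSE Tracy--Widom law $F_4$ normalised as in~\eqref{TW} below. The observation behind all this is that a ceiling on $\lambda_1+\lambda_2$ confines the exponents to a Weyl chamber of type~$\mathsf D$. That root system has appeared nearby in other roles: in the description of the running maximum of the top Dyson path~\cite{BFPSW}, and, through even orthogonal characters, in symmetrised last passage percolation~\cite{BZ2}.

The paper is arranged as follows. In section~\ref{sec:reflection} we express the laws of the two suprema as determinants, and in section~\ref{sec:jacobi} we identify them with Jacobi ensembles. Section~\ref{sec:large} treats high dimensions and the transition, and section~\ref{sec:airy} proves~\eqref{airy}. We end with some open problems. Two appendices contain a saddle-point estimate and the extension to matrix products.

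\section{Reflection formulae for the peak amplification}
\label{sec:reflection}

We begin by turning the two suprema into exit problems. The argument does not use the equal spacing in~\eqref{alpha}, so we allow arbitrary real numbers $\alpha_1<\dots<\alpha_N$. Let $\lambda(t)$ be a continuous process which starts at the origin and, for $t>0$, is the diffusion in $\{\lambda_1>\dots>\lambda_N\}$ with generator
\begin{equation}\label{generator}
\tfrac12\nabla^2+\nabla\log h\cdot\nabla,\qquad h(\lambda)=\det_{1\le i,j\le N}[e^{-\alpha_j\lambda_i}].
\end{equation}
We use two known realisations of this process. The first is the vector of eigenvalues of
\begin{equation}\label{hermitian}
H(t)-t\diag(\alpha_1,\dots,\alpha_N),
\end{equation}
where $H$ is a Hermitian Brownian motion with $H(0)=0$ and $\E\abs{H_{ij}(t)}^2=t$; see e.g.~\cite{Assiotis}. The second is the vector of exponents of~\eqref{model}, with time measured in units of $1/\kappa$. Indeed, for the values~\eqref{alpha},
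\[
h(\lambda)=e^{-(\mu/\kappa)\sum_i\lambda_i}\prod_{i<j}2\sinh(\lambda_i-\lambda_j),
\]
and~\eqref{generator} is the generator of the Fokker--Planck equation in~\cite{IS}. This is the classical description of the radial part of Brownian motion on $\mathrm{GL}(N,\mathbb C)/\mathrm U(N)$~\cite{BJ,JO}. It holds for every $\tau$, since the skew-Hermitian part of the noise can be absorbed into a unitary left factor of $\Pi_\mu$. The unit of time has no effect on the suprema
\[
M_1=\sup_{t\ge0}\lambda_1(t),\qquad M_2=\sup_{t\ge0}\,[\lambda_1(t)+\lambda_2(t)],
\]
and in the second realisation $M_k=\log G_k$.

Our tool is a formula of Biane, Bougerol and O'Connell~\cite{BBO}. Let $W$ be a finite reflection group on $\R^N$, with an open chamber $C_W$ containing $\alpha$. A Brownian motion with drift $\alpha$, started at $y\in C_W$, stays in $C_W$ for ever with probability
\begin{equation}\label{psi}
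\Psi_W(y)=\sum_{w\in W}\det(w)\,e^{\langle w\alpha-\alpha,\,y\rangle}.
\end{equation}
To see this, note that $\Psi_W$ is annihilated by $\frac12\nabla^2+\alpha\cdot\nabla$ and vanishes on the walls. It is bounded on $C_W$, because $\langle w\alpha,y\rangle\le\langle\alpha,y\rangle$ there. It tends to one along any path $\alpha t+o(t)$, because $\langle w\alpha-\alpha,\alpha\rangle<0$ for $w\ne1$. Optional stopping gives the claim.

We need three groups: the permutations $\mathsf A$, the signed permutations $\mathsf B$, and the signed permutations $\mathsf D$ with an even number of sign changes. Their chambers are
\[
C_{\mathsf A}=\{y_1<\dots<y_N\},\qquad
C_{\mathsf B}=C_{\mathsf A}\cap\{y_1>0\},\qquad
C_{\mathsf D}=C_{\mathsf A}\cap\{y_1+y_2>0\}.
\]
Fix $x>0$ and put $y_i(t)=x-\lambda_i(t)$. Since $\det[e^{\alpha_jy_i}]=e^{\langle\alpha,y\rangle}\Psi_{\mathsf A}(y)$, the generator of $y(t)$ is that of a Brownian motion with drift $\alpha$ conditioned to stay in $C_{\mathsf A}$. In particular $\lambda(t)/t\to-\alpha$. Thus $M_1$ is finite and attained if $\alpha\in C_{\mathsf B}$, and the same holds for $M_2$ if $\alpha\in C_{\mathsf D}$. Under these respective assumptions,
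\begin{equation}\label{events}
\{M_1<x\}=\{y(t)\in C_{\mathsf B}\text{ for all }t>0\},\qquad
\{M_2<2x\}=\{y(t)\in C_{\mathsf D}\text{ for all }t>0\}.
\end{equation}

Both chambers lie inside $C_{\mathsf A}$. The conditioned process started at $y\in C_W$, where $W=\mathsf B$ or $\mathsf D$, therefore stays in $C_W$ with probability $\Psi_W(y)/\Psi_{\mathsf A}(y)$. For $J\subset\{1,\dots,N\}$, let $\alpha^J$ be the vector $\alpha$ with the signs of the entries in $J$ reversed. Summing first over permutations in~\eqref{psi} gives
\begin{equation}\label{ratios}
\frac{\Psi_{\mathsf B}(y)}{\Psi_{\mathsf A}(y)}=\sum_J(-1)^{\abs J}\frac{\det[e^{\alpha^J_jy_i}]}{\det[e^{\alpha_jy_i}]},\qquad
\frac{\Psi_{\mathsf D}(y)}{\Psi_{\mathsf A}(y)}=\sum_{\abs J\text{ even}}\frac{\det[e^{\alpha^J_jy_i}]}{\det[e^{\alpha_jy_i}]}.
\end{equation}
Write $\Delta(\alpha)=\prod_{i<j}(\alpha_j-\alpha_i)$. Dividing both determinants by $\Delta(y)$ shows that, as $y\to(x,\dots,x)$, the ratio labelled by $J$ tends to
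\begin{equation}\label{eJ}
e_J(x)=e^{-2x\sum_{i\in J}\alpha_i}\frac{\Delta(\alpha^J)}{\Delta(\alpha)}
=(-1)^{\abs J(\abs J-1)/2}\,e^{-2x\sum_{i\in J}\alpha_i}\prod_{i\in J,\ j\notin J}\frac{\alpha_j+\alpha_i}{\alpha_j-\alpha_i}.
\end{equation}
This deals with the singular initial condition. By the Markov property, the probability that $y(t)\in C_W$ for all $t\ge\epsilon$ is the expectation of $(\Psi_W/\Psi_{\mathsf A})(y(\epsilon))$ on the event $y(\epsilon)\in C_W$. Almost surely that event occurs for all small $\epsilon$, and $y(\epsilon)\to(x,\dots,x)$. By bounded convergence, the probabilities of the events~\eqref{events} are the sums~\eqref{ratios} with each ratio replaced by $e_J(x)$. They are continuous in $x$.

Finally, let $\ell_j(z)=\prod_{n\ne j}(z-\alpha_n)/(\alpha_j-\alpha_n)$ be the Lagrange polynomials. We have $\Delta(\alpha^J)/\Delta(\alpha)=\det[\ell_j(\alpha_i^J)]$, and the rows with $i\notin J$ are unit vectors. Hence the $e_J(x)$ are the principal minors of
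\begin{equation}\label{K}
K_x=\big[e^{-2x\alpha_i}\,\ell_j(-\alpha_i)\big]_{1\le i,j\le N}.
\end{equation}
We have proved the following.

\begin{proposition}\label{prop:det}
Let $\alpha_1<\dots<\alpha_N$ and $x>0$. Then
\begin{align}
\Prob(M_1\le x)&=\sum_J(-1)^{\abs J}e_J(x)=\det(1-K_x)&&\text{if }\alpha_1>0,\label{law1}\\
\Prob(M_2\le2x)&=\sum_{\abs J\text{ even}}e_J(x)=\tfrac12\det(1-K_x)+\tfrac12\det(1+K_x)&&\text{if }\alpha_1+\alpha_2>0.\label{law2}
\end{align}
\end{proposition}

\section{Jacobi ensembles of orthogonal and symplectic type}
\label{sec:jacobi}

We now show that~\eqref{law1} and~\eqref{law2} are the laws of the first and second points of a single ensemble. Suppose that $\alpha_1>0$, and let $\xi_1>\dots>\xi_N>0$ have density proportional to the positive function
\begin{equation}\label{xi}
\det_{1\le i,j\le N}[e^{-2\alpha_j\xi_i}].
\end{equation}

It is convenient to use de Bruijn's integration formula~\cite{deBruijn} in terms of anticommuting variables $\theta_1,\dots,\theta_N$. Put $\omega(\xi)=\sum_je^{-2\alpha_j\xi}\theta_j$, and associate with an interval $(s,t)$ the ordered exponential
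\[
T(s,t)=\sum_{n=0}^NT_n,\qquad T_0=1,\qquad
T_n=\int_{t>\xi_1>\dots>\xi_n>s}\omega(\xi_1)\cdots\omega(\xi_n)\,d\xi .
\]
The element $T_2$ is central and $T_1^2=0$. We claim that
\begin{equation}\label{bruijn}
T=(1+T_1)e^{T_2},\qquad
T^{-1}=(1-T_1)e^{-T_2}=\sum_n(-1)^{n(n+1)/2}\,T_n .
\end{equation}
Indeed, $\partial_tT_1=\omega(t)$, $\partial_tT_2=\omega(t)T_1$ and $T_1\omega(t)T_1=0$. Both sides of the first identity therefore solve $\partial_tT=\omega(t)T$, and both equal one at $t=s$. The second identity follows from the first by comparing degrees.

Let $\theta_J$ be the product of the $\theta_j$, $j\in J$, in increasing order. Its coefficient in $T(0,\infty)$ is
\begin{equation}\label{schur}
\int_{\xi_1>\dots>\xi_{\abs J}>0}\det[e^{-2\alpha_j\xi_i}]_{i\le\abs J,\,j\in J}\,d\xi
=\prod_{j\in J}\frac1{2\alpha_j}\prod_{\substack{i,j\in J\\ i<j}}\frac{\alpha_j-\alpha_i}{\alpha_j+\alpha_i}.
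\end{equation}
This is a direct integration for $\abs J\le2$, and the general case follows from~\eqref{bruijn} by Schur's Pfaffian identity. The coefficient in $T(x,\infty)$ has the extra factor $e^{-2x\sum_{i\in J}\alpha_i}$.

From now on write $T=T(0,\infty)$, $T^>=T(x,\infty)$ and $T^<=T(0,x)$, so that $T=T^>T^<$. Let $[X]$ denote the coefficient of $\theta_1\cdots\theta_N$ in $X$, divided by the same coefficient in $T$. The probability that exactly $n$ of the points $\xi_i$ exceed $x$ is then $[T^>_nT^<]$. On the other hand, \eqref{schur} and~\eqref{eJ} give
\[
[T_n^>T]=\sum_{\abs J=n}e^{-2x\sum_{i\in J}\alpha_i}\prod_{i\in J,\ j\notin J}\frac{\alpha_j+\alpha_i}{\alpha_j-\alpha_i}
=(-1)^{n(n-1)/2}\sum_{\abs J=n}e_J(x).
\]
Here the sign from reordering $\theta_J\theta_{J^c}$ is accounted for by the factors with $j<i$. By~\eqref{bruijn}, the part of $(T^>)^{-1}$ of degree $n$ contributes $(-1)^n\sum_{\abs J=n}e_J(x)$ to $[(T^>)^{-1}T]$. Moreover, $(1+T_1^>)(T^>)^{-1}=e^{-T_2^>}$ is exactly the even part of $(T^>)^{-1}$. Consequently
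\begin{align*}
\Prob(\xi_1\le x)&=[T^<]=[(T^>)^{-1}T]=\sum_J(-1)^{\abs J}e_J(x),\\
\Prob(\xi_2\le x)&=[(1+T_1^>)T^<]=[e^{-T_2^>}T]=\sum_{\abs J\text{ even}}e_J(x).
\end{align*}
These are the expressions in Proposition~\ref{prop:det}. Thus $M_1\eqd\xi_1$ and $M_2\eqd2\xi_2$.

We return to the equally spaced values~\eqref{alpha}, at first with $a>0$. In the variables $u_i=e^{-4\xi_i}$, which satisfy $0<u_1<\dots<u_N<1$, the density~\eqref{xi} becomes proportional to $\Delta(u)\prod_iu_i^{a/2-1}$. This is the ensemble $\mathrm J_1^N(\frac a2-1,0)$, and we have $G_1^{-4}\eqd u_1$ and $G_2^{-2}\eqd u_2$.

The points with even labels form a symplectic ensemble. This is one of the relations of Forrester and Rains~\cite{FR}, and we recall the short calculation. The density is proportional to $\det[f_j'(u_i)]$ with $f_j(u)=u^{a/2+j-1}$. Integrate each point with an odd label between its neighbours, and add the resulting rows successively. Row $2i-1$ becomes $(f_j(u_{2i}))_j$, where $u_{N+1}=1$ if $N$ is odd. After a factor $u_{2i}^{a/2}$ is removed from each of the two rows containing $u_{2i}$, a row operation leaves a confluent Vandermonde determinant. The marginal density is therefore proportional to
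\[
\prod_{i\le N/2}u_{2i}^{\,a}(1-u_{2i})^q\prod_{i<j\le N/2}(u_{2j}-u_{2i})^4,
\]
with $q=0$ for even $N$ and $q=2$ for odd $N$. This proves~\eqref{main2} for $a>0$.

For $-1<a\le0$ the orthogonal ensemble does not exist, but~\eqref{law2} still holds. At fixed $x$, its right-hand side is an entire function of $a$, because $\Delta(\alpha)$ does not depend on $a$. The probability that $\mathrm J_4^{\lfloor N/2\rfloor}(a,q)$ has no point below $e^{-4x}$ is real analytic for $a>-1$. The two functions agree for $a>0$, and hence for $a>-1$. This completes the proof of our main result.

\begin{theorem}\label{thm:main}
For any $0<\alpha_1<\dots<\alpha_N$, we have $M_1\eqd\xi_1$ and $M_2\eqd2\xi_2$, where $\xi$ has the density~\eqref{xi}. For the isotropic Brownian motion~\eqref{model}, the identity~\eqref{main1} holds for all $N\ge1$ and $a>0$, and the identity~\eqref{main2} holds for all $N\ge2$ and $a>-1$.
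\end{theorem}

We note two special cases. If $\mu/\kappa$ is an integer not smaller than $N$, the usual matrix model of the Jacobi ensemble shows that $G_1^4-1$ has the law of the largest eigenvalue of $W_1^{-1}W_2$. Here $W_1$ and $W_2$ are independent \emph{real} $N\times N$ Wishart matrices with $\mu/\kappa$ and $N+1$ degrees of freedom.

Secondly, when the first Jacobi parameter vanishes, the gap probability follows by rescaling the interval. For $g\ge1$,
\begin{equation}\label{special}
\Prob(G_1\le g)=(1-g^{-4})^{N(N+1)/2}\quad(a=2),\qquad
\Prob(G_2\le g)=(1-g^{-2})^{N(N-1)/2}\quad(a=0).
\end{equation}
The second formula applies exactly at the stability threshold.

\section{High dimensions and the stability--instability transition}
\label{sec:large}

There are two regimes as $N\to\infty$, according to whether $a$ diverges or stays fixed. We take the former first.

Let $A_s$ be the operator on $L^2(0,\infty)$ with kernel $\Ai(s+u+v)$. The GOE and GSE Tracy--Widom distributions are~\cite{FS,DF}
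\begin{equation}\label{TW}
F_1(s)=\det(1-A_s),\qquad F_4(s)=\tfrac12\det(1-A_s)+\tfrac12\det(1+A_s).
\end{equation}
In this normalisation $F_4$ is also the limit law of the second largest GOE eigenvalue; other conventions rescale its argument. For $0<\alpha_1<\dots<\alpha_N$ define
\[
m=2\sum_j\alpha_j^{-1},\qquad b=\Big(2\sum_j\alpha_j^{-3}\Big)^{1/3}.
\]
In appendix~\ref{app:saddle} we show that $\det(1\pm K_x)\to\det(1\pm A_s)$ when $2x=m+bs$ and $\alpha_1b\to\infty$. By Proposition~\ref{prop:det}, this condition implies
\begin{equation}\label{soft}
\Prob(2M_1\le m+bs)\to F_1(s),\qquad \Prob(M_2\le m+bs)\to F_4(s).
\end{equation}
For the values~\eqref{alpha}, at least $\min(N,a/2)$ of the $\alpha_j$ lie in $[a,2a]$. Hence $(\alpha_1b)^3\ge\frac14\min(N,a/2)$, and the condition holds whenever both $N$ and $a$ diverge.

In the scaling $\sigma^2=1/N$ of~\cite{IS}, the limiting threshold is $\mu_c=(1+\tau)/2$. For fixed $\mu>\mu_c$, the sums defining $m$ and $b^3$ are midpoint Riemann sums, and
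\begin{equation}\label{mb}
m=\log\frac{\mu+\mu_c}{\mu-\mu_c}+O(N^{-2}),\qquad
b\sim\bigg(\frac{2\mu\mu_c^3}{(\mu^2-\mu_c^2)^2}\bigg)^{1/3}N^{-2/3}.
\end{equation}
This also locates the peak in time. Let $t_k$ be a time, in the units of~\eqref{model}, at which $G_k$ is attained. Since $\Pi_{\mu'}(t)=e^{-(\mu'-\mu)t}\Pi_\mu(t)$, we have
\[
\log G_k(\mu')\ge\log G_k(\mu)-k(\mu'-\mu)t_k .
\]
Take $\mu'=\mu\pm\epsilon$, let $N\to\infty$, and then let $\epsilon\to0$. It follows that $-2t_k$ converges in probability to the $\mu$-derivative of the logarithm in~\eqref{mb}. We collect these results.

\begin{theorem}\label{thm:soft}
For the model~\eqref{model}, let $N\to\infty$ and $a\to\infty$, at any relative rate. Then $(\log G_1^2-m)/b$ and $(\log G_2-m)/b$ converge in law to $F_1$ and $F_4$, respectively. If $\sigma^2=1/N$, and $\tau$ and $\mu>\mu_c$ are fixed, then in probability
\begin{equation}\label{LLN}
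G_1^2,\ G_2\to\frac{\mu+\mu_c}{\mu-\mu_c},\qquad t_1,\ t_2\to\frac{\mu_c}{\mu^2-\mu_c^2}.
\end{equation}
\end{theorem}

The divergence in~\eqref{LLN} is cut off when $a$ is of order one, that is, in the window $\mu=\mu_c(1+(a-1)/N)$. Fix $a>-1$ and $r>0$, and put $e^{2x}=N/r$. Label rows and columns of~\eqref{K} by $i,j=0,\dots,N-1$. Then
\[
\ell_j(-\alpha_i)=\prod_{n\ne j}\frac{a+i+n}{n-j}
=\frac{\Gamma(N+a+i)}{\Gamma(N-j)}\,\frac{(-1)^j}{j!\,\Gamma(a+i)\,(a+i+j)},
\]
where the case $a=0$ is understood by continuity. Multiplying the entries of $K_x$ by $(r/N)^{j-i}$ is a conjugation, which turns them into
\[
\frac{\Gamma(N+a+i)}{N^{a+i+j}\,\Gamma(N-j)}\,(L_r)_{ij},\qquad\text{where}\quad
(L_r)_{ij}=\frac{(-1)^j\,r^{a+i+j}}{j!\,\Gamma(a+i)\,(a+i+j)} .
\]
The prefactor tends to one. For large $N$ it is at most $2\cdot3^i$ for all $i,j<N$, and $\sum_{i,j\ge0}3^i\abs{(L_r)_{ij}}<\infty$. The matrices therefore converge to $L_r$ in trace norm on $\ell^2$, and Proposition~\ref{prop:det} gives
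\begin{align}
\Prob(N/G_1^2\ge r)&\to\det(1-L_r)&&(a>0),\label{hard1}\\
\Prob(N/G_2\ge r)&\to\tfrac12\det(1-L_r)+\tfrac12\det(1+L_r)&&(a>-1).\label{hard2}
\end{align}

The limits are continuous in $r$, and we must check that no probability escapes to $0$ or $\infty$. The principal minor of $L_r$ labelled by $J$ is $r^{\sum_{j\in J}(a+2j)}$ times that of $L_1$, and the principal minors of $L_1$ are absolutely summable. The exponent is positive for every non-empty $J$ which contributes to~\eqref{hard1} or~\eqref{hard2}. Both limits therefore tend to one as $r\to0$.

For the other end, regard $M_2=M_2(a)$ as a function of $a$ for a fixed realisation of the noise. By~\eqref{special}, $M_2(0)-\log N$ is tight, and we have just seen that $M_2(-\frac12)-\log N$ is bounded above in probability. The function $M_2(a)$ is non-increasing and convex, being a supremum of non-increasing affine functions. Thus $M_2(a)\ge M_2(0)$ for $a\le0$, while
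\[
2M_1(a)\ge M_2(a)\ge M_2(0)-2a\big[M_2(-\tfrac12)-M_2(0)\big]\qquad(a>0).
\]
These are the required lower bounds.

\begin{theorem}\label{thm:hard}
For the model~\eqref{model}, let $N\to\infty$ with $a$ fixed. Then $N/G_1^2$, for $a>0$, and $N/G_2$, for $a>-1$, converge to continuous laws on $(0,\infty)$. These laws are given by~\eqref{hard1} and~\eqref{hard2}.
\end{theorem}

By Theorem~\ref{thm:main}, the limits are the hard-edge laws of orthogonal and symplectic type. For $a>0$ one may write $r^{a+i+j}/(a+i+j)=\int_0^ru^{a+i+j-1}du$ and exchange the two factors in the resulting product of operators. This replaces $L_r$ by the Bessel kernel $J_{a-1}(2\sqrt{uv})$ on $L^2(0,r)$, which is the familiar form of those laws~\cite{DF}.

The critical laws are not special to white noise. Let $\Sigma=\Sigma_N$ be deterministic $N\times N$ diagonal matrices, with entries in a fixed compact subset of $(0,\infty)$, such that
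\[
N^{-1}\tr\Sigma^2=1,\qquad N^{-1}\tr\Sigma^4\to1+\gamma,\qquad\gamma>0.
\]
With independent Haar unitaries $U_1,U_2,\dots$, consider the product
\begin{equation}\label{product}
Y_n=e^{-(a-1)n\delta}\,\Sigma U_n\cdots\Sigma U_1,\qquad\delta=\frac{\gamma}{4N}.
\end{equation}
Ahn~\cite{Ahn} compared such products with the Brownian motion at finitely many times. In appendix~\ref{app:products} we extend the comparison to the supremum over all times, with the following outcome.

\begin{theorem}\label{thm:products}
Under these assumptions on $\Sigma$, and for fixed $a$, the limits~\eqref{hard1} and~\eqref{hard2} hold in the stated ranges of $a$ with $G_k$ replaced by $\sup_{n\ge0}\norm{\wedge^kY_n}$.
\end{theorem}

\section{A variational formula for the GSE Tracy--Widom law}
\label{sec:airy}

We now use the freedom in the choice of $\alpha$ to treat equal drifts. In this section $M_k(\alpha)$ refers to the Hermitian model~\eqref{hermitian}, which also makes sense when some of the $\alpha_j>0$ coincide. By monotonicity of eigenvalues, $M_k(\alpha)$ is non-increasing in each $\alpha_j$. Hence~\eqref{soft} extends to coinciding drifts: we enclose $\alpha$ between two vectors with distinct entries, so close to it that $m$ and $b$ change by $o(b)$.

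Let us first keep $N$ finite. The function $c\mapsto M_2(c,\dots,c)$ is convex, and hence continuous, for $c>0$. By monotonicity, $M_2(\alpha)\to M_2(1,\dots,1)$ as $\alpha\to(1,\dots,1)$. In the same limit the normalised density~\eqref{xi} tends to the one proportional to $\abs{\Delta(\xi)}e^{-2\sum_i\xi_i}$. The points $4\xi_i$ are then the eigenvalues $z_1>z_2>\cdots$ of $X^TX$, where $X$ is an $(N+1)\times N$ matrix of independent real standard Gaussians. Theorem~\ref{thm:main} gives $2M_2(1,\dots,1)\eqd z_2$.

The eigenvalues $\mathcal B_1(t)\ge\dots\ge\mathcal B_N(t)$ of $(1-t)H(t/(1-t))$ are non-intersecting standard Brownian bridges on $[0,1]$. Let $\eta_1(u)\ge\eta_2(u)$ be the top two eigenvalues of $H(u)$. As in~\cite{FW}, Brownian scaling gives, for $x>0$,
\[
\Prob\big(\max_t[\mathcal B_1+\mathcal B_2]\le2x\big)
=\Prob\big(\eta_1(u)+\eta_2(u)\le2x(1+u)\text{ for all }u\big)
=\Prob\big(M_2(1,\dots,1)\le2x^2\big).
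\]
Therefore
\begin{equation}\label{bridges}
\Big(\max_{0\le t\le1}\,[\mathcal B_1(t)+\mathcal B_2(t)]\Big)^2\eqd z_2 .
\end{equation}
This is to be compared with the identity $(2\max_t\mathcal B_1)^2\eqd z_1$ of Nguyen and Remenik~\cite{NR}.

To pass to the limit, define for $y\ge-N^{1/3}/2$
\[
\mathcal P_i^N(y)=N^{1/6}\big[\eta_i(1+2yN^{-1/3})-2N^{1/2}-2yN^{1/6}\big].
\]
It is known that $(\mathcal P_1^N,\mathcal P_2^N)$ converges in law, uniformly on compact sets, to $(\mathcal A_1(y)-y^2,\mathcal A_2(y)-y^2)$; see~\cite{CH}, and~\cite{DOV} for this normalisation. For a fixed real $R$, take all drifts equal to $c=N^{1/2}-RN^{1/6}$. With $u=1+2yN^{-1/3}$,
\[
\eta_i(u)-cu=N^{1/2}+RN^{1/6}+N^{-1/6}\big[\mathcal P_i^N(y)+2Ry\big].
\]
For these drifts $m/2=N/c=N^{1/2}+RN^{1/6}+(R^2+o(1))N^{-1/6}$ and $b\sim2^{1/3}N^{-1/6}$. The second limit in~\eqref{soft}, with $R=0$, becomes
\begin{equation}\label{prelimit}
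\Prob\Big(\sup_y\,[\mathcal P_1^N(y)+\mathcal P_2^N(y)]\le2^{1/3}s\Big)\to F_4(s).
\end{equation}
The first limit says that $2^{2/3}(\sup_y[\mathcal P_1^N(y)+2Ry]-R^2)$ converges in law to $F_1$. Applying it with $R>0$ and with $-R$, and using $\mathcal P_2^N\le\mathcal P_1^N$, we obtain
\[
\limsup_{N\to\infty}\Prob\Big(\sup_{\abs y\ge R}[\mathcal P_1^N(y)+\mathcal P_2^N(y)]>z\Big)
\le2\Big[1-F_1\big(2^{2/3}(R^2+z/2)\big)\Big].
\]
For each $z$ the right-hand side vanishes as $R\to\infty$. We may thus restrict the supremum in~\eqref{prelimit} to $[-R,R]$, let $N\to\infty$, and then let $R\to\infty$ through the integers. This proves~\eqref{airy} for all but countably many $s$, and hence for all $s$ by right continuity.

\begin{theorem}\label{thm:airy}
The identity~\eqref{bridges} holds for every $N\ge2$, and the Airy line ensemble satisfies~\eqref{airy}.
\end{theorem}

\section{Conclusions and open problems}

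We have found the exact laws of the peak amplification of lengths and areas for isotropic Brownian motions over complex fields. They give the May--Wigner transition a set of critical exponents. As $\mu\downarrow\mu_c$ after $N\to\infty$, the amplification of lengths diverges as $(\mu-\mu_c)^{-1/2}$, while the amplification of areas and the time of the peak diverge as $(\mu-\mu_c)^{-1}$. At finite $N$ the critical window has width $1/N$. Inside it, $G_1$ and $G_2$, where finite, are of order $N^{1/2}$ and $N$, and their fluctuations are of the same order as their size.

Several questions remain. Theorem~\ref{thm:main} concerns two marginal laws, and we make no claim about the joint law of $G_1$ and $G_2$. It would also be interesting to know whether the higher Jacobi eigenvalues have an equally simple dynamical meaning.

For volumes of dimension $3\le k<N$ the reflection method fails. The wall on which $\lambda_1+\dots+\lambda_k$ is constant meets the wall $\lambda_k=\lambda_{k+1}$ at an angle $\varphi$ with $\cos^2\varphi=1/(2k)$, and $\pi/\varphi$ is an integer only for $k=1,2$. The method also fails over real fields, where the exponents are not conditioned Brownian motions. We expect~\eqref{LLN} to hold there as well, but we have not proved it. Finally, one may ask whether Theorem~\ref{thm:products} extends to products of complex matrices with independent entries.

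\appendix

\section{Airy asymptotics of the determinants}
\label{app:saddle}

Here we prove the limit used in~\eqref{soft}. Similar saddle-point calculations appear in~\cite{BZ1,LNR}; we need one which is uniform in the drifts. Let $0<\alpha_1<\dots<\alpha_N$ and $\rho=\alpha_1b\to\infty$.

With $P(z)=\prod_j(\alpha_j-z)$ we have $\ell_j(-\alpha_i)=-P(-\alpha_i)/[(\alpha_i+\alpha_j)P'(\alpha_j)]$. Thus $K_x$ has the same principal minors as the matrix with entries $c_i\int_x^\infty e^{-(\alpha_i+\alpha_j)u}du$, where $c_i=-P(-\alpha_i)/P'(\alpha_i)$. It follows that $\det(1\pm K_x)$ is the Fredholm determinant on $L^2(x,\infty)$ of the kernel $\pm\sum_ic_ie^{-\alpha_i(u+v)}$. Put $2x=m+bs$ and rescale to $L^2(0,\infty)$. The kernel becomes $\pm\psi(s+u+v)$, where
\[
\psi(s)=b\sum_ic_i\,e^{-\alpha_i(m+bs)}.
\]

Fix $L>0$ and let $s\ge-L$. Since $m/b\ge\rho^2$, we have $m+bs>0$ for large $\rho$. The numbers $-c_i$ are the residues of $P(-z)/P(z)$, so
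\begin{equation}\label{contour}
\psi(s)=\int_{\mathcal C}e^{\phi(\zeta)-s\zeta}\frac{d\zeta}{2\pi i},\qquad
\phi(\zeta)=\sum_jf\Big(\frac{\zeta}{b\alpha_j}\Big),\qquad
f(z)=\log\frac{1+z}{1-z}-2z .
\end{equation}
The contour $\mathcal C$ is oriented upwards. It consists of the rays $\arg\zeta=\pm\pi/3$, $\abs\zeta\ge2$, joined by a segment of the line $\Re\zeta=1$. All the poles $b\alpha_j\ge\rho$ lie to its right.

Taylor expansion and the definition of $b$ give $\phi(\zeta)=\zeta^3/3+O(\abs\zeta^5/\rho^2)$ for $\abs\zeta\le\rho/2$. On the rays we use $f'(z)=2z^2/(1-z^2)$ to obtain
\[
\Re f(re^{\pm i\pi/3})=-\int_0^r\frac{t^2(2+t^2)}{1+t^2+t^4}\,dt\le-\int_0^r\frac{t^2}{1+t^2}\,dt\le-\frac{r^3}{3(1+r^2)} .
\]
Summing over $j$ gives
\[
\Re\phi(\zeta)\le-\frac{\abs\zeta^3}{6(1+\abs\zeta^2/\rho^2)}\le-\frac1{12}\min\big(\abs\zeta^3,\rho^2\abs\zeta\big).
\]
Moreover $\abs{e^{-s\zeta}}\le e^{-s}e^{L\abs\zeta}$ on all of $\mathcal C$. For large $\rho$, the integrand in~\eqref{contour} is therefore bounded by $e^{-s}$ times a fixed integrable function. Hence $\psi(s)\to\Ai(s)$ and $\abs{\psi(s)}\le C_Le^{-s}$ for $s\ge-L$. By Hadamard's inequality we may take the limit term by term in the Fredholm series, which proves $\det(1\pm K_x)\to\det(1\pm A_s)$.

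\section{Products of unitarily invariant matrices}
\label{app:products}

Here we prove Theorem~\ref{thm:products}. Fix $k\in\{1,2\}$ and $a>1-k$. Let $Y(t)$ denote either $Y_{\lfloor t/\delta\rfloor}$ from~\eqref{product}, or the Brownian motion~\eqref{model} with $\kappa=1$ and the same $a$. Put
\[
Z(t)=\log\norm{\wedge^kY(t)}-\tfrac k2\log N .
\]
The result of Ahn~\cite{Ahn} which we use reads as follows in our normalisation. Let $a=1$. At finitely many positive times, the logarithms of any fixed number of the largest singular values of $Y(t)$, each reduced by $\frac12\log N$, converge jointly in law as $N\to\infty$. The limit is the same for the two models. Changing $a$ adds the same deterministic drift to both limits. Thus $Z$ has the same limiting finite-dimensional laws in the two models. It remains to approximate $\sup_tZ(t)$ by a finite maximum, uniformly for large $N$.

For a fixed $N\times k$ matrix $V$ with orthonormal columns, let $X(t)=\log\norm{\wedge^k(Y(t)V)}$. By isotropy its law does not depend on $V$. In the continuous model, $X$ is a Brownian motion with variance $kt$ and drift $-k(a+k-1)<0$. In the discrete model it is a random walk with independent steps distributed as
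\[
\tfrac12\log\det(\one+E)-k(a-1)\delta,\qquad E=V^\dagger U_1^\dagger(\Sigma^2-\one)U_1V .
\]
The entries of $E$ are centred, with $\E\abs{E_{ij}}^2\sim N^{-2}\tr(\Sigma^2-\one)^2\sim4\delta$. Concentration of Haar measure gives $\E\norm E^3=O(N^{-3/2})$. The spectrum of $\one+E$ stays in a compact subset of $(0,\infty)$, so
\[
\log\det(\one+E)=\tr E-\tfrac12\tr E^2+O(\norm E^3).
\]
The steps are therefore uniformly bounded, with mean $-k(a+k-1)\delta+o(\delta)$ and second moment $O(\delta)$. In both models there are consequently constants $p,c,C>0$, independent of large $N$, such that $e^{pX(t)}$ is a supermartingale and
\begin{equation}\label{walk}
\E\,e^{pX(t)}\le Ce^{-ct},\qquad \E\sup_{t\le\epsilon}X(t)^2\le C\epsilon\quad(0<\epsilon\le1).
\end{equation}
The first bound follows by choosing $p$ small, and the second is Doob's inequality.

We first exclude late times. The average of $\norm{\wedge^k(Y(t)V)}^p$ over uniformly distributed $V$ is a non-negative supermartingale $I(t)$. If $V_0$ consists of the top $k$ right singular vectors of $Y(t)$, then
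\[
\norm{\wedge^k(Y(t)V)}\ge\norm{\wedge^kY(t)}\,\abs{\det V_0^\dagger V}.
\]
The law of $N^{1/2}V_0^\dagger V$ does not depend on $V_0$, and converges to that of a $k\times k$ Ginibre matrix. Hence $I(t)\ge c'e^{pZ(t)}$ with $c'>0$ independent of large $N$. The maximal inequality and~\eqref{walk} give
\[
\Prob\Big(\sup_{t\ge R}Z(t)\ge x\Big)\le C'e^{-px-cR}.
\]

Next, let $\vartheta$ be the first time at which $Z\ge x$. Apply the evolution after $\vartheta$ to the top $k$ left singular vectors of $Y(\vartheta)$. By the strong Markov property,
\[
Z(\vartheta+t)\ge x+\tilde X(t),
\]
where $\tilde X$ is a copy of $X$ independent of the past. By~\eqref{walk}, $Z$ exceeds $x-\eta$ at the first multiple of $\epsilon$ after $\vartheta$, except with probability $C\epsilon/\eta^2$. Writing $Z_{\epsilon,R}=\max\{Z(j\epsilon):1\le j\le R/\epsilon+1\}$, we conclude that in both models
\[
\Prob(Z_{\epsilon,R}>x)\le\Prob\big(\sup_tZ(t)>x\big)\le\Prob(Z_{\epsilon,R}>x-\eta)+\frac{C\epsilon}{\eta^2}+C'e^{-px-cR}.
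\]
The variable $Z_{\epsilon,R}$ has the same limit law in the two models. In the continuous model, $\sup_tZ(t)$ has a continuous limit law by Theorem~\ref{thm:hard}. Letting $N\to\infty$, then $\epsilon\to0$ and $R\to\infty$, and finally $\eta\to0$, we find that the supremum in the discrete model converges to the same law. This proves Theorem~\ref{thm:products}.

\end{document}
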